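# A short proof of tight Lyapunov analysis for first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyaya, Banert, Taylor and Giselsson characterized the existence of quadratic Lyapunov inequalities, with prescribed nonnegative lower bounds, by the feasibility of a semidefinite program. Their theorem covers causal first-order methods in state-space form with the fixed-point encoding property. Its necessity part assumes a large enough dimension and a Slater condition. We give a short, self-contained proof under the same hypotheses. The performance estimation problem, its semidefinite lifting and the strong duality theorem are replaced by one separating hyperplane and one explicit test point. For the same methods, we also show that the Slater condition can be read off the algorithm matrices, holds for every minimal representation, and cannot be omitted in general.

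**Keywords.** First-order methods, Lyapunov functions, S-procedure, convex interpolation, semidefinite programming

## 1 Introduction

Many convergence proofs for first-order methods rest on a quadratic Lyapunov inequality, obtained by adding up inequalities that describe the objective function. Upadhyaya et al. (2025) showed that the search for such a sum is a small semidefinite program. They also showed that, under a dimension assumption and a Slater condition, the search misses nothing. This paper gives a simpler proof of their theorem.

The original proof poses a performance estimation problem (PEP) in the sense of Drori and Teboulle (2014). It reformulates this problem using the interpolation theorem of Taylor et al. (2017), lifts it to a semidefinite program and computes the dual. It then invokes strong duality, in the refined form that allows the linear constraints to be active at the Slater point.

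We keep the interpolation conditions, for which we include a short proof, and the coordinates. The rest becomes a separation argument in dimension at most $6m+1$, where $m$ is the number of functional components. Plain separation has one defect: the hyperplane might give zero weight to the inequality to be proved. We exclude this using causality. Changing the *last* subgradient that occurs in a sum of interpolation inequalities affects no earlier evaluation, so the sum cannot vanish identically. This observation replaces the refined duality theorem.

The other ingredients are known. Separating the joint range of quadratic forms from an orthant is the classical proof of the lossless S-procedure (Yakubovich, 1992; Megretski and Treil, 1993). Taylor et al. (2018) obtained a tight Lyapunov analysis for gradient methods on one smooth strongly convex function and noted its connection to the S-procedure. The interpolating function in Section 3 is the Moreau envelope used by Daniilidis et al. (2018); see Drori (2017) for a related construction. The state-space model follows Lessard et al. (2016). To our knowledge, the last-evaluation argument and the results in the appendix are new. The appendix tests on quadratic functions, as Taylor et al. (2017) did to verify a Slater condition for fixed-step gradient methods.

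Section 2 describes the problems and algorithms, Section 3 treats interpolation, and Section 4 defines the Lyapunov inequalities. Section 5 derives the main result from a statement about a single quadratic inequality, which is proved in Section 6. Section 7 concludes. The appendix, which the proof does not need, examines the Slater condition.

### 1.1 Preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $[\![1,m]\!]=\{1,\dots,m\}$, $\mathbb S^d$ for the symmetric $d\times d$ matrices, $e_l$ for standard basis vectors and $\mathbf 1$ for the all-ones vector. Matrices act on tuples of vectors in $\mathcal H$, so $M\mathbf z$ abbreviates $(M\otimes\mathrm{Id})\mathbf z$. Set $\mathcal Q(M,\mathbf z)=\langle\mathbf z,M\mathbf z\rangle$.

For $0\le\sigma<\beta\le+\infty$, the class $\mathcal F_{\sigma,\beta}$ consists of the proper, lower semicontinuous, $\sigma$-strongly convex functions on $\mathcal H$ that are $\beta$-smooth if $\beta<+\infty$. We use three textbook facts.

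**(F1)** A differentiable convex function $f$ is $\beta$-smooth if and only if $f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\frac\beta2\|z-y\|^2$ for all $y,z$ (Bauschke and Combettes, 2017, Theorem 18.15). Hence $f\in\mathcal F_{\sigma,\beta}$ if and only if $f-\frac\sigma2\|\cdot\|^2\in\mathcal F_{0,\beta-\sigma}$.

**(F2)** If $h\in\mathcal F_{0,\infty}$ and $\gamma>0$, the Moreau envelope $y\mapsto\min_z\{h(z)+\frac1{2\gamma}\|y-z\|^2\}$ lies in $\mathcal F_{0,1/\gamma}$. Its gradient at $y$ is $(y-z)/\gamma$, where $z$ is the minimizer (Bauschke and Combettes, 2017, Chapter 12).

**(F3)** Two disjoint nonempty convex sets in a Euclidean space can be separated by a hyperplane (Rockafellar, 1970, Theorem 11.3).

## 2 Problem class and algorithm representation

Fix $0\le\sigma_l<\beta_l\le+\infty$ for $l\in[\![1,m]\!]$. The problem class $\boldsymbol{\mathcal F}_{\boldsymbol\sigma,\boldsymbol\beta}$ consists of all $\mathbf f=(f_1,\dots,f_m)$ with $f_l\in\mathcal F_{\sigma_l,\beta_l}$ for which $0\in\sum_l\partial f_l(y)$ has a solution. The algorithms are

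$$
\mathbf x_{k+1}=A\mathbf x_k+B\mathbf u_k,\qquad \mathbf y_k=C\mathbf x_k+D\mathbf u_k,\qquad \mathbf u_k\in\boldsymbol\partial\mathbf f(\mathbf y_k),\qquad \mathbf F_k=\mathbf f(\mathbf y_k).
$$

Here $\mathbf x_k\in\mathcal H^n$ and $\mathbf u_k,\mathbf y_k\in\mathcal H^m$, the matrices $A,B,C,D$ are real, and $\mathbf f$ and $\boldsymbol\partial\mathbf f$ act componentwise. Let

$$
N=\begin{bmatrix}I\\-\mathbf 1^\top\end{bmatrix}\in\mathbb R^{m\times(m-1)}.
$$

Blocks involving $N$ are empty when $m=1$.

**Assumption 1 (fixed-point encoding).**

$$
\operatorname{ran}\begin{bmatrix}BN&0\\DN&-\mathbf 1\end{bmatrix}\subseteq\operatorname{ran}\begin{bmatrix}I-A\\-C\end{bmatrix},\qquad
\operatorname{null}\begin{bmatrix}I-A&-B\end{bmatrix}\subseteq\operatorname{null}\begin{bmatrix}N^\top C&N^\top D\\0&\mathbf 1^\top\end{bmatrix}.
$$

By the first inclusion, $\mathbf x=A\mathbf x+BN\hat{\mathbf u}$ is solvable for each $\hat{\mathbf u}\in\mathcal H^{m-1}$. By the second, $\mathbf x=A\mathbf x+B\mathbf u$ implies that the entries of $C\mathbf x+D\mathbf u$ are equal and that those of $\mathbf u$ sum to zero.

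**Assumption 2 (causality).** The matrix $D$ is lower triangular. For each $l$, we have $\tau_l:=-[D]_{l,l}\ge0$, and either $\tau_l>0$ or $\beta_l<+\infty$.

Thus each state determines $\mathbf u$ and $\mathbf y$, one component at a time, through proximal or gradient evaluations.

## 3 Interpolation conditions

Let $0\le\sigma<\beta\le+\infty$ and $\gamma=1/(\beta-\sigma)$, with $\gamma=0$ if $\beta=+\infty$. For a finite nonempty family $(y_i,u_i,F_i)$ in $\mathcal H\times\mathcal H\times\mathbb R$, define

$$
g_{ij}=F_j-F_i+\langle u_j,y_i-y_j\rangle+\frac\sigma2\|y_i-y_j\|^2+\frac\gamma2\|u_i-u_j-\sigma(y_i-y_j)\|^2. \tag{1}
$$

**Lemma 1** (Taylor et al., 2017). *There is an $f\in\mathcal F_{\sigma,\beta}$ with $f(y_i)=F_i$ and $u_i\in\partial f(y_i)$ for all $i$ if and only if $g_{ij}\le0$ for all $i,j$.*

*Proof.* Replace $(f,u_i,F_i)$ by $(f-\frac\sigma2\|\cdot\|^2,\ u_i-\sigma y_i,\ F_i-\frac\sigma2\|y_i\|^2)$ and $(\sigma,\beta)$ by $(0,\beta-\sigma)$. This changes neither $\gamma$ nor $g_{ij}$, so by (F1) we may assume $\sigma=0$.

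Suppose that $f$ exists. If $\gamma=0$, then $g_{ij}\le0$ is the subgradient inequality. If $\gamma>0$, put $z=y_i-\gamma(u_i-u_j)$. Convexity and (F1) give

$$
F_j+\langle u_j,z-y_j\rangle\le f(z)\le F_i+\langle u_i,z-y_i\rangle+\tfrac1{2\gamma}\|z-y_i\|^2,
$$

and the left side minus the right side is $g_{ij}$.

Conversely, suppose that all $g_{ij}\le0$. Put

$$
z_i=y_i-\gamma u_i,\qquad h_i=F_i-\tfrac\gamma2\|u_i\|^2,\qquad h(z)=\max_j\{h_j+\langle u_j,z-z_j\rangle\}.
$$

Since $h_j+\langle u_j,z_i-z_j\rangle=h_i+g_{ij}$ and $g_{ii}=0$, we have $h(z_i)=h_i$ and $u_i\in\partial h(z_i)$. If $\gamma=0$, take $f=h$. Otherwise let $f$ be the envelope in (F2). At $y_i$ the minimizer is $z_i$, because $(y_i-z_i)/\gamma\in\partial h(z_i)$. Hence $f(y_i)=F_i$ and $\nabla f(y_i)=u_i$. ∎

## 4 Quadratic Lyapunov inequalities

A point $\boldsymbol\xi=(\mathbf x,\mathbf u,\mathbf y,\mathbf F)$ in $\mathcal S=\mathcal H^n\times\mathcal H^m\times\mathcal H^m\times\mathbb R^m$ is *algorithm-consistent* for $\mathbf f$ if $\mathbf y=C\mathbf x+D\mathbf u$, $\mathbf u\in\boldsymbol\partial\mathbf f(\mathbf y)$ and $\mathbf F=\mathbf f(\mathbf y)$. Its *successor* is the algorithm-consistent point with state $A\mathbf x+B\mathbf u$. A *fixed point* is an algorithm-consistent point with $\mathbf x=A\mathbf x+B\mathbf u$. For $Q\in\mathbb S^{n+2m}$ and $q\in\mathbb R^m$, write

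$$
V_{Q,q}(\boldsymbol\xi,\boldsymbol\xi_\star)=\mathcal Q\big(Q,(\mathbf x-\mathbf x_\star,\mathbf u,\mathbf u_\star)\big)+q^\top(\mathbf F-\mathbf F_\star).
$$

Fix $\rho\in[0,1]$ and lower bounds $V_{P,p}$ and $V_{T,t}$. As in the original setting, these are required to be nonnegative whenever $\boldsymbol\xi$ is algorithm-consistent and $\boldsymbol\xi_\star$ is a fixed point for some $\mathbf f\in\boldsymbol{\mathcal F}_{\boldsymbol\sigma,\boldsymbol\beta}$.

**Definition 1.** The functions $V=V_{Q,q}$ and $R=V_{S,s}$ satisfy a *$(P,p,T,t,\rho)$-quadratic Lyapunov inequality* if

- **C1.** $V(\boldsymbol\xi_+,\boldsymbol\xi_\star)\le\rho V(\boldsymbol\xi,\boldsymbol\xi_\star)-R(\boldsymbol\xi,\boldsymbol\xi_\star)$,
- **C2.** $V(\boldsymbol\xi,\boldsymbol\xi_\star)\ge V_{P,p}(\boldsymbol\xi,\boldsymbol\xi_\star)$,
- **C3.** $R(\boldsymbol\xi,\boldsymbol\xi_\star)\ge V_{T,t}(\boldsymbol\xi,\boldsymbol\xi_\star)$,

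for each $\mathbf f\in\boldsymbol{\mathcal F}_{\boldsymbol\sigma,\boldsymbol\beta}$, each algorithm-consistent $\boldsymbol\xi$ with successor $\boldsymbol\xi_+$, and each fixed point $\boldsymbol\xi_\star$.

## 5 Main result

### 5.1 Coordinates

A *triple* is an element $(\boldsymbol\xi_\varnothing,\boldsymbol\xi_+,\boldsymbol\xi_\star)\in\mathcal S^3$ that obeys the linear equations of the algorithm:

$$
\mathbf x_+=A\mathbf x_\varnothing+B\mathbf u_\varnothing,\qquad \mathbf x_\star=A\mathbf x_\star+B\mathbf u_\star,\qquad \mathbf y_i=C\mathbf x_i+D\mathbf u_i\quad(i\in\{\varnothing,+,\star\}).
$$

No functions are involved. By Assumption 1, $\mathbf u_\star=N\hat{\mathbf u}_\star$, where $\hat{\mathbf u}_\star$ collects the first $m-1$ entries of $\mathbf u_\star$. With $d=n+3m-1$, the *coordinates* of the triple are

$$
\boldsymbol\zeta=(\mathbf x_\varnothing-\mathbf x_\star,\mathbf u_\varnothing,\mathbf u_+,\hat{\mathbf u}_\star)\in\mathcal H^d,\qquad
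\boldsymbol\chi=(\mathbf F_\varnothing-\mathbf F_\star,\mathbf F_+-\mathbf F_\star)\in\mathbb R^{2m}.
$$

Every $(\boldsymbol\zeta,\boldsymbol\chi)$ occurs: solve $\mathbf x_\star=A\mathbf x_\star+BN\hat{\mathbf u}_\star$, set $\mathbf F_\star=0$, and read off the remaining variables. Moreover, $(\mathbf x_i-\mathbf x_\star,\mathbf u_i,\mathbf u_\star)=\Sigma_i\boldsymbol\zeta$, where

$$
\Sigma_\varnothing=\begin{bmatrix}I&0&0&0\\0&I&0&0\\0&0&0&N\end{bmatrix},\quad
\Sigma_+=\begin{bmatrix}A&B&0&-BN\\0&0&I&0\\0&0&0&N\end{bmatrix},\quad
\Sigma_\star=\begin{bmatrix}0&0&0&0\\0&0&0&N\\0&0&0&N\end{bmatrix}.
$$

Let $\mathcal I$ be $\{\varnothing,\star\}$ or $\{\varnothing,+,\star\}$. Let $\Lambda_{\mathcal I}$ be the set of $\alpha=(l,i,j)$ with $l\in[\![1,m]\!]$ and distinct $i,j\in\mathcal I$. Write $g_\alpha$ for expression (1), with parameters $\sigma_l$ and $\gamma_l=1/(\beta_l-\sigma_l)$, evaluated at the $l$th components of $(\mathbf y_i,\mathbf u_i,\mathbf F_i)$ and $(\mathbf y_j,\mathbf u_j,\mathbf F_j)$. In coordinates,

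$$
g_\alpha=\mathcal Q(\mathbf M_\alpha,\boldsymbol\zeta)+\mathbf a_\alpha^\top\boldsymbol\chi .
$$

Explicitly, with the row vectors $U_i=e_l^\top[\,0\ \ I\ \ 0\,]\Sigma_i$, $Y=e_l^\top[\,C\ \ D\ \ 0\,](\Sigma_i-\Sigma_j)$ and $E=U_i-U_j-\sigma_lY$,

$$
\mathbf M_\alpha=\tfrac12\big(U_j^\top Y+Y^\top U_j+\sigma_lY^\top Y+\gamma_lE^\top E\big),\qquad \mathbf a_\alpha=b_j-b_i,
$$

where $b_\varnothing=(e_l,0)$, $b_+=(0,e_l)$ and $b_\star=0$.

Call a triple *$\mathcal I$-realizable* if the points $\boldsymbol\xi_i$, $i\in\mathcal I$, are algorithm-consistent for a common $\mathbf f\in\boldsymbol{\mathcal F}_{\boldsymbol\sigma,\boldsymbol\beta}$. Applying Lemma 1 to each component shows that

$$
\text{a triple is $\mathcal I$-realizable}\iff g_\alpha\le0\ \text{ for each }\alpha\in\Lambda_{\mathcal I}. \tag{2}
$$

The interpolating functions do define a solvable problem, since by Assumption 1 the common entry of $\mathbf y_\star$ is a solution.

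### 5.2 Necessary and sufficient condition

The next assumption is needed only for necessity.

**Assumption 3.**

1. *(Dimension)* $\dim\mathcal H\ge d=n+3m-1$.
2. *(Slater condition)* There are a positive definite $G\in\mathbb S^d$ and a $\bar{\boldsymbol\chi}\in\mathbb R^{2m}$ such that $\operatorname{tr}(\mathbf M_\alpha G)+\mathbf a_\alpha^\top\bar{\boldsymbol\chi}\le0$ for each $\alpha\in\Lambda_{\{\varnothing,+,\star\}}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $W\in\mathbb S^d$, $w\in\mathbb R^{2m}$ and $\Phi=\mathcal Q(W,\boldsymbol\zeta)+w^\top\boldsymbol\chi$. If there are $\lambda_\alpha\ge0$ with*

$$
W+\sum_{\alpha\in\Lambda_{\mathcal I}}\lambda_\alpha\mathbf M_\alpha\succeq0,\qquad w+\sum_{\alpha\in\Lambda_{\mathcal I}}\lambda_\alpha\mathbf a_\alpha=0, \tag{3}
$$

*then $\Phi\ge0$ at each $\mathcal I$-realizable triple. Under Assumption 3, the converse holds.*

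The proof is in Section 6. The theorem of Upadhyaya et al. (2025) follows at once.

**Theorem 2 (main result).** *Suppose that Assumptions 1 and 2 hold, and let $(P,p,T,t,\rho)$ be as in Section 4. Consider the semidefinite system in $(Q,q,S,s)$ and nonnegative multipliers $\lambda^{\mathrm{C1}},\lambda^{\mathrm{C2}},\lambda^{\mathrm{C3}}$ that consists of one copy of (3) for each row below.*

| | $\mathcal I$ | $W$ | $w$ |
|---|---|---|---|
| C1 | $\{\varnothing,+,\star\}$ | $\Sigma_\varnothing^\top(\rho Q-S)\Sigma_\varnothing-\Sigma_+^\top Q\Sigma_+$ | $(\rho q-s,\,-q)$ |
| C2 | $\{\varnothing,\star\}$ | $\Sigma_\varnothing^\top(Q-P)\Sigma_\varnothing$ | $(q-p,\,0)$ |
| C3 | $\{\varnothing,\star\}$ | $\Sigma_\varnothing^\top(S-T)\Sigma_\varnothing$ | $(s-t,\,0)$ |

*Each solution gives a $(P,p,T,t,\rho)$-quadratic Lyapunov inequality with $V=V_{Q,q}$ and $R=V_{S,s}$. Under Assumption 3, the parameters $(Q,q,S,s)$ of each such inequality extend to a solution. In that case, an inequality exists if and only if the system is feasible.*

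*Proof.* In each row, $\Phi$ is the larger side minus the smaller side of the corresponding condition in Definition 1, with $\boldsymbol\xi=\boldsymbol\xi_\varnothing$. The condition therefore says that $\Phi\ge0$ at each $\mathcal I$-realizable triple. For C2 and C3, note that $\Phi$ does not depend on $\boldsymbol\xi_+$ and that a successor always exists. Apply Theorem 1 to each row. ∎

## 6 Proof of Theorem 1

All sums run over $\Lambda_{\mathcal I}$. If (3) holds, then by (2) each $\mathcal I$-realizable triple satisfies

$$
\Phi\ge\Phi+\sum\lambda_\alpha g_\alpha=\mathcal Q\Big(W+\sum\lambda_\alpha\mathbf M_\alpha,\boldsymbol\zeta\Big)\ge0.
$$

Conversely, suppose that Assumption 3 holds and that $\Phi\ge0$ at each $\mathcal I$-realizable triple. Let

$$
K=\big\{(\Phi,(g_\alpha)_\alpha)(\boldsymbol\zeta,\boldsymbol\chi):\boldsymbol\zeta\in\mathcal H^d,\ \boldsymbol\chi\in\mathbb R^{2m}\big\}\subseteq\mathbb R^{1+|\Lambda_{\mathcal I}|}.
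$$

**Step 1: $K$ is convex.** Take $(\boldsymbol\zeta_1,\boldsymbol\chi_1)$, $(\boldsymbol\zeta_2,\boldsymbol\chi_2)$ and $\theta\in[0,1]$. The $d$ vectors $\big(\sqrt\theta\,\zeta_1^{(r)},\sqrt{1-\theta}\,\zeta_2^{(r)}\big)\in\mathcal H\times\mathcal H$ span a space of dimension at most $d$. Map this space into $\mathcal H$ by a linear isometry, and let $\boldsymbol\zeta$ be the tuple of images. Then

$$
\mathcal Q(M,\boldsymbol\zeta)=\theta\mathcal Q(M,\boldsymbol\zeta_1)+(1-\theta)\mathcal Q(M,\boldsymbol\zeta_2)\qquad\text{for each }M\in\mathbb S^d.
$$

So $(\boldsymbol\zeta,\theta\boldsymbol\chi_1+(1-\theta)\boldsymbol\chi_2)$ attains the required convex combination.

**Step 2: separation.** Each $(\boldsymbol\zeta,\boldsymbol\chi)$ comes from a triple, so by (2) the set $K$ misses the open negative orthant. By (F3), there is a nonzero linear functional $(\mu,\lambda)$ whose values on $K$ are at least its values on that orthant. Since $0\in K$, its coefficients are nonnegative. Since $0$ lies in the closure of the orthant, $\mu\Phi+\sum\lambda_\alpha g_\alpha\ge0$ everywhere. Testing with $\boldsymbol\zeta=0$, and then with $\boldsymbol\chi=0$ and all entries of $\boldsymbol\zeta$ on one line, gives

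$$
\mu w+\sum\lambda_\alpha\mathbf a_\alpha=0,\qquad \mu W+\sum\lambda_\alpha\mathbf M_\alpha\succeq0.
$$

If $\mu>0$, division by $\mu$ yields (3).

**Step 3: $\mu\neq0$.** Suppose that $\mu=0$, so that $\lambda\ne0$. Then $\sum\lambda_\alpha\mathbf a_\alpha=0$ and $Z=\sum\lambda_\alpha\mathbf M_\alpha\succeq0$. The Slater condition gives $\operatorname{tr}(ZG)\le0$ with $G\succ0$, so $Z=0$. Thus

$$
\sum\lambda_\alpha g_\alpha=0\quad\text{at every triple}. \tag{4}
$$

Call $(y_i^{(l)},u_i^{(l)},F_i^{(l)})$ the *evaluation* $(i,l)$, and order the evaluations as

$$
(\star,1),\dots,(\star,m),\ \ (\varnothing,1),\dots,(\varnothing,m),\ \ (+,1),\dots,(+,m).
$$

Each $g_{(l,i,j)}$ involves only the two evaluations $(i,l)$ and $(j,l)$. Let $(i,l)$ be the last evaluation involved in some $g_\alpha$ with $\lambda_\alpha>0$. Then $i\ne\star$. Pick a unit vector $\eta\in\mathcal H$, and consider the triple with $\boldsymbol\xi_\star=0$, $\mathbf x_\varnothing=0$,

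$$
u_i^{(l)}=\eta,\qquad F_i^{(l)}=-\tau_l/2,
$$

and all other entries of $\mathbf u_\varnothing,\mathbf u_+,\mathbf F_\varnothing,\mathbf F_+$ equal to zero.

Since $D$ is lower triangular, every earlier evaluation is $(0,0,0)$, and $y_i^{(l)}=-\tau_l\eta$. Hence a $g_\alpha$ with $\lambda_\alpha>0$ vanishes unless it involves $(i,l)$. If it does, its other evaluation is earlier, and (1) gives, for either order of the two indices,

$$
g_\alpha=\tfrac12\big(\tau_l+\sigma_l\tau_l^2+\gamma_l(1+\sigma_l\tau_l)^2\big).
$$

This is positive, because $\tau_l>0$ or $\gamma_l>0$ by Assumption 2. So $\sum\lambda_\alpha g_\alpha>0$, contradicting (4). ∎

## 7 Conclusions

The tightness of the Lyapunov analysis follows from a smoothed maximum of affine functions, a separating hyperplane and a test point. Each hypothesis has a definite role. Fixed-point encoding makes the coordinates free, and the dimension bound makes $K$ convex. The Slater condition and causality together make the hyperplane nondegenerate.

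## References

Bauschke, H. H. and Combettes, P. L. (2017), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn, Springer.

Daniilidis, A., Haddou, M., Le Gruyer, E. and Ley, O. (2018), 'Explicit formulas for $C^{1,1}$ Glaeser–Whitney extensions of 1-Taylor fields in Hilbert spaces', *Proceedings of the American Mathematical Society* **146**. arXiv:1706.01721.

Drori, Y. (2017), 'The exact information-based complexity of smooth convex minimization', *Journal of Complexity* **39**, 1–16.

Drori, Y. and Teboulle, M. (2014), 'Performance of first-order methods for smooth convex minimization: a novel approach', *Mathematical Programming* **145**, 451–482.

Lessard, L., Recht, B. and Packard, A. (2016), 'Analysis and design of optimization algorithms via integral quadratic constraints', *SIAM Journal on Optimization* **26**(1), 57–95.

Megretski, A. and Treil, S. (1993), 'Power distribution inequalities in optimization and robustness of uncertain systems', *Journal of Mathematical Systems, Estimation, and Control* **3**(3), 301–319.

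Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

Taylor, A. B., Hendrickx, J. M. and Glineur, F. (2017), 'Smooth strongly convex interpolation and exact worst-case performance of first-order methods', *Mathematical Programming* **161**, 307–345.

Taylor, A., Van Scoy, B. and Lessard, L. (2018), 'Lyapunov functions for first-order methods: tight automated convergence guarantees', *Proceedings of the 35th International Conference on Machine Learning*, PMLR **80**.

Upadhyaya, M., Banert, S., Taylor, A. B. and Giselsson, P. (2025), 'Automated tight Lyapunov analysis for first-order methods', *Mathematical Programming* **209**. arXiv:2302.06713. Presented at SIAM CSE23.

Yakubovich, V. A. (1992), 'Nonconvex optimization problem: the infinite-horizon linear-quadratic control problem with quadratic constraints', *Systems & Control Letters* **19**, 13–22.

## Appendix - When the Slater condition holds

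The input to evaluation $(i,l)$ is

$$
v_i^{(l)}=y_i^{(l)}+\tau_lu_i^{(l)}=e_l^\top C\mathbf x_i+\sum_{k<l}[D]_{l,k}u_i^{(k)}.
$$

Call component $l$ *frozen* if

$$
e_l^\top C\,[\,I-A\ \ -B\,]=0\qquad\text{and}\qquad[D]_{l,k}=0\ \text{ for each }k<l.
$$

The difference $v_+^{(l)}-v_\varnothing^{(l)}$ is a linear function of $\mathbf x_\varnothing$, $\mathbf u_\varnothing$ and $u_+^{(1)},\dots,u_+^{(l-1)}$. It vanishes identically exactly when $l$ is frozen. Thus the algorithm queries a frozen component at the same input forever.

**Proposition 1.** *Under Assumptions 1 and 2, the Slater condition holds if and only if no component is frozen. In particular, it holds if $\operatorname{rank}[\,I-A\ \ -B\,]=n$.*

Every minimal representation has this rank (Upadhyaya et al., 2025, Remark 1).

*Proof.* Neither condition involves $\mathcal H$, so take $\mathcal H=\mathbb R^d$ and $\mathcal I=\{\varnothing,+,\star\}$. If $l$ is frozen, then $y_+^{(l)}-y_\varnothing^{(l)}=-\tau_l(u_+^{(l)}-u_\varnothing^{(l)})$, and so

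$$
g_{(l,\varnothing,+)}+g_{(l,+,\varnothing)}=\big(\tau_l+\sigma_l\tau_l^2+\gamma_l(1+\sigma_l\tau_l)^2\big)\|u_+^{(l)}-u_\varnothing^{(l)}\|^2.
$$

The matrix of this form is nonzero and positive semidefinite, so its trace against any $G\succ0$ is positive. The Slater condition fails.

Now suppose that no component is frozen. It suffices to find a triple with all $g_\alpha<0$, since the Gram matrix of its $\boldsymbol\zeta$ plus a small multiple of $I$ then serves as $G$. If there is no such triple, Steps 1 and 2 with $\Phi$ omitted give a nonzero $\lambda\ge0$ with $\sum\lambda_\alpha g_\alpha\ge0$ at every triple. We refute this with two triples whose vectors lie on one line, identified with $\mathbb R$.

If evaluations $(i,l)$ and $(j,l)$ lie on a common parabola with second derivative $\delta_l\in\,]\sigma_l,\beta_l[$, then

$$
g_{(l,i,j)}=-c_l\big(y_i^{(l)}-y_j^{(l)}\big)^2,\qquad c_l=\tfrac12(\delta_l-\sigma_l)\big(1-\gamma_l(\delta_l-\sigma_l)\big)>0. \tag{5}
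$$

First, Assumption 1 provides $\bar x\in\mathbb R^n$ with $A\bar x=\bar x$ and $C\bar x=\mathbf 1$. Run the algorithm from $\bar x$ on $f_l(y)=\delta_ly^2/2$, and take $\boldsymbol\xi_\star=0$. With $\Delta=\operatorname{diag}(\delta)$,

$$
\mathbf y_\varnothing=(I-D\Delta)^{-1}\mathbf 1,\qquad \mathbf y_+=(I-D\Delta)^{-1}(\mathbf 1+CB\Delta\mathbf y_\varnothing).
$$

All entries are rational in $\delta$ and equal $1$ at $\delta=0$. Hence all are nonzero for some $\delta\in\prod_l\,]\sigma_l,\beta_l[$. By (5), every $g_\alpha$ is then nonpositive, and those involving $\star$ are negative. So all multipliers involving $\star$ vanish.

Second, let $l$ be the smallest component with a positive multiplier. Take $\boldsymbol\xi_\star=0$, and choose $\mathbf x_\varnothing$, $\mathbf u_\varnothing$ and $u_+^{(1)},\dots,u_+^{(l-1)}$ so that $v_+^{(l)}\ne v_\varnothing^{(l)}$. For $k=l,\dots,m$ in turn, choose $u_+^{(k)}$ with

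$$
u_+^{(k)}-u_\varnothing^{(k)}=\delta_k\big(y_+^{(k)}-y_\varnothing^{(k)}\big).
$$

This equation is solvable because $1+\tau_k\delta_k>0$. Choose the function values so that, for each $k\ge l$, the evaluations $(\varnothing,k)$ and $(+,k)$ lie on a common parabola with second derivative $\delta_k$. Since

$$
(1+\tau_l\delta_l)\big(y_+^{(l)}-y_\varnothing^{(l)}\big)=v_+^{(l)}-v_\varnothing^{(l)}\ne0,
$$

(5) gives $\sum\lambda_\alpha g_\alpha<0$, a contradiction.

Finally, $C\bar x=\mathbf 1$ shows that $C$ has no zero row. If $[\,I-A\ \ -B\,]$ has rank $n$, then $C[\,I-A\ \ -B\,]$ has no zero row either, and no component is frozen. ∎

## Appendix - The Slater condition cannot be omitted

Let $\mathcal H\ne\{0\}$, $m=1$, $n=3$ and $(\sigma_1,\beta_1)=(0,+\infty)$, and set

$$
A=\operatorname{diag}(1,1,-1),\qquad B=[\,0\ \ 1\ \ 2\,]^\top,\qquad C=[\,1\ \ 0\ \ 0\,],\qquad D=-1.
$$

Assumptions 1 and 2 hold, and fixed points have $u_\star=x_\star^{(3)}=0$. Take $\rho=1$, $(p,T,t)=(0,0,0)$ and $P=(e_3-e_4)(e_3-e_4)^\top$, so that $V_{P,0}=\|x^{(3)}-u\|^2$. The component is frozen, so $u_+=u$ along the algorithm, and $x_+^{(3)}-u_+=-(x^{(3)}-u)$. Hence $V=V_{P,0}$ and $R=0$ satisfy C1–C3.

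Nevertheless, the system in Theorem 2 is infeasible. Given a solution, add the matrix inequalities for C1 and C3, which eliminates $S$. Every $\mathbf M_\alpha$ has zero third row, so the third row of the sum is

$$
e_3^\top Q(\Sigma_\varnothing+\Sigma_+)=\big(2Q_{31},\ \ 2Q_{32},\ \ 0,\ \ Q_{32}+2Q_{33}+Q_{34},\ \ Q_{34}\big).
$$

The sum is positive semidefinite and its third diagonal entry is zero, so this row vanishes. Thus $Q_{33}=0$. But the third diagonal entry of the matrix inequality for C2 requires $Q_{33}\ge1$.
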